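# A Short Proof of the Consistency of the Jeffreys Power-Expected-Posterior Bayes Factor in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary:** Power-expected-posterior priors are objective priors for model comparison, built from imaginary data that carry the weight of one observation. Fouskakis and Ntzoufras (2016) showed that, in normal linear models with the independence Jeffreys baseline, the resulting Bayes factor behaves asymptotically like BIC and is therefore consistent. This note proves their result without evaluating either the prior or the Bayes factor. The Bayes factor is written as an average over imaginary data, which is bounded above by a moment of the $F$ distribution and below by Jensen's inequality. This gives an explicit finite-sample bound on the distance from BIC. The condition on the design is also made precise, because consistency needs a separation assumption that the original statement leaves implicit.

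## 1 Introduction

Pérez and Berger (2002) construct a prior by averaging a posterior distribution over imaginary samples from a reference model. Fouskakis, Ntzoufras and Draper (2015) flatten the likelihood of these samples until they weigh as much as a single observation. The result is the *power-expected-posterior* (PEP) prior.

Let $X$ be an $n\times(p+1)$ design matrix of full column rank, with $p$ fixed and $n>p+1$. Each model $M_\ell\in\mathcal M$ uses a submatrix $X_\ell$ with $d_\ell$ columns and has parameters $\theta_\ell=(\beta_\ell,\sigma_\ell^2)$. The reference model $M_0$ is nested in all the others. It is usually the constant model, but any $d_0\ge1$ is allowed here. Write

$$
f_\delta(v\mid\theta_\ell)=f_{N_n}\big(v;\,X_\ell\beta_\ell,\ \delta\sigma_\ell^2 I_n\big).
$$

The observed response $y$ has likelihood $f_1$. The imaginary response $y^*$ has the same design and likelihood $f_n$, which is $f_1^{1/n}$ normalized to a density.

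The independence Jeffreys baseline prior and its marginal likelihood are

$$
\pi_\ell^N(\theta_\ell)=\frac{c_\ell}{\sigma_\ell^2},\qquad
m_\ell^N(v)=\int f_\delta(v\mid\theta_\ell)\,\pi^N_\ell(\theta_\ell)\,d\theta_\ell .
$$

The latter does not depend on $\delta$, because $d\sigma_\ell^2/\sigma_\ell^2$ is invariant under rescaling. The J-PEP prior is

$$
\pi_\ell^{J\text{-}PEP}(\theta_\ell)=\pi_\ell^N(\theta_\ell)\int\frac{m_0^N(y^*)}{m_\ell^N(y^*)}\,f_n(y^*\mid\theta_\ell)\,dy^* , \tag{1}
$$

which equals $\pi_0^N$ when $\ell=0$. Let $BF_{\ell k}$ be the Bayes factor of $M_\ell$ against $M_k$ under these priors.

Fouskakis and Ntzoufras (2016) compare $BF_{\ell k}$ with the criterion of Schwarz (1978). They calculate a conditional version of (1), reduce the Bayes factor to a trigonometric integral, and approximate it using Stirling's formula. Consistency is then taken from Theorem 4 of Casella et al. (2009).

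The shortest alternative known to me starts from Fouskakis and Ntzoufras (2022). They identify (1) as a beta mixture of $g$-priors, by way of a noncentral chi-squared series and Kummer's function; see Womack, León-Novelo and Casella (2014) for the intrinsic prior. One can then apply the consistency theory for such mixtures (Liang et al., 2008; Bayarri et al., 2012, Result 5). Both routes begin by working out the prior.

The proof below omits that step. It starts from identity (4), which is known and underlies Monte Carlo estimators of the marginal likelihood (Pérez and Berger, 2002; Fouskakis, Ntzoufras and Draper, 2015, Section 3). The contribution here is to notice that this identity already displays the BIC, multiplied by a factor that is easy to bound on both sides. The lower bound is in the spirit of the comparison between arithmetic and geometric intrinsic Bayes factors (Berger and Pericchi, 1996). The last step, the consistency of BIC itself, is classical (see Nishii, 1984) and is proved again for completeness.

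## 2 The conditional distribution of the imaginary data

Let $H_\ell$ be the orthogonal projection onto the column space of $X_\ell$, and put

$$
P_\ell=I_n-H_\ell,\qquad RSS_\ell=\|P_\ell y\|^2,\qquad BIC_\ell=n\log RSS_\ell+d_\ell\log n .
$$

Fix a model $M_\ell\ne M_0$ and a response $y$ with $RSS_\ell>0$, and abbreviate

$$
\nu=n-d_\ell,\qquad q=d_\ell-d_0,\qquad \rho=RSS_0/RSS_\ell\ \ge 1 .
$$

A star indicates that $y$ has been replaced by $y^*$.

We use two textbook facts about the baseline prior. Both follow from $\|v-X_\ell\beta_\ell\|^2=\|P_\ell v\|^2+\|H_\ell v-X_\ell\beta_\ell\|^2$. First, for every model, including $M_0$,

$$
m_\ell^N(v)=C_\ell\,\|P_\ell v\|^{-(n-d_\ell)}, \tag{2}
$$

where $C_\ell$ does not depend on $v$. Second, a draw from the baseline posterior given $y$ is

$$
\sigma_\ell^2=RSS_\ell/V,\qquad X_\ell\beta_\ell=H_\ell y+\sigma_\ell H_\ell Z, \tag{3}
$$

where $V\sim\chi^2_\nu$ and $Z\sim N_n(0,I_n)$ are independent.

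Multiply (1) by $f_1(y\mid\theta_\ell)$ and integrate over $\theta_\ell$. Since $f_1(y\mid\theta_\ell)\pi_\ell^N(\theta_\ell)$ is $m_\ell^N(y)$ times the baseline posterior density, we get

$$
BF_{\ell0}=\frac{m_\ell^N(y)}{m_0^N(y)}\;E\left[\frac{m_0^N(y^*)}{m_\ell^N(y^*)}\right]. \tag{4}
$$

Here $E$ refers to drawing $\theta_\ell$ from (3) and then $y^*$ from $f_n(\cdot\mid\theta_\ell)$, with $y$ held fixed. In other words,

$$
y^*=H_\ell y+\sigma_\ell\big(H_\ell Z+\sqrt n\,Z'\big),
$$

with $Z'\sim N_n(0,I_n)$ independent of $(V,Z)$.

Now write $P_0=P_\ell+Q$, where $Q=H_\ell-H_0$ is a projection of rank $q$ orthogonal to $P_\ell$. Define

$$
U=\|P_\ell Z'\|^2,\qquad W=\frac1n\Big\|\,Qy/\sigma_\ell+Q\big(Z+\sqrt n\,Z'\big)\Big\|^2 .
$$

Then $\|P_\ell y^*\|^2=n\sigma_\ell^2U$ and $\|Qy^*\|^2=n\sigma_\ell^2W$, so

$$
\frac{RSS_\ell}{RSS_\ell^*}=\frac{V}{nU},\qquad \rho^*=1+\frac WU . \tag{5}
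$$

The variable $U$ is $\chi^2_\nu$. It is independent of $(V,W)$, because $P_\ell Z'$ is independent of $QZ'$. Finally, $\|Qy\|^2/\sigma_\ell^2=(\rho-1)V$, which gives

$$
n\,E[W]=\nu(\rho-1)+(n+1)q . \tag{6}
$$

## 3 The J-PEP Bayes factor

### 3.1 Comparison with BIC

By (2), the ratio $m_\ell^N(y)/m_0^N(y)$ equals $(C_\ell/C_0)\,RSS_\ell^{\,q/2}\rho^{(n-d_0)/2}$, and the same formula holds with stars. The constants therefore cancel in (4), and (5) gives

$$
BF_{\ell0}=n^{-q/2}\,\rho^{(n-d_0)/2}\,K,\qquad
K=E\left[\Big(\frac VU\Big)^{q/2}\Big(1+\frac WU\Big)^{-(n-d_0)/2}\right]. \tag{7}
$$

It remains to bound $K$. Assume that $n\ge5d_\ell$, so that $\nu\ge4q$ and, since $d_\ell\ge2$, also $2(\nu-2)\ge n+1$.

For the upper bound, drop the second factor in $K$, which is at most one. The Cauchy–Schwarz inequality and the moments of the chi-squared distribution give

$$
K^2\le E[V^q]\,E[U^{-q}]=\prod_{j=1}^q\frac{\nu+2j-2}{\nu-2j}\le3^q . \tag{8}
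$$

For the lower bound, apply Jensen's inequality to the logarithm. We have $E[\log(V/U)]=0$, because $U$ and $V$ have the same distribution. Using $\log(1+x)\le x$, $E[1/U]=1/(\nu-2)$ and (6), we obtain

$$
\log K\ \ge\ -\frac n2\,E[W]\,E[1/U]\ =\ -\frac{\nu(\rho-1)+(n+1)q}{2(\nu-2)}\ \ge\ -(\rho-1)-q . \tag{9}
$$

Taking logarithms in (7),

$$
\log BF_{\ell0}-\tfrac12(BIC_0-BIC_\ell)=\log K-\tfrac{d_0}2\log\rho .
$$

By (8) and (9), the right-hand side lies between $-q-(1+d_0/2)(\rho-1)$ and $q$. Both $q$ and $1+d_0/2$ are at most $d_\ell$. This proves the following inequality, which is trivial for $\ell=0$.

**Lemma 1.** *If $n\ge5d_\ell$, then for every $y$ with $RSS_\ell>0$,*

$$
\Big|\log BF_{\ell0}-\tfrac12\big(BIC_0-BIC_\ell\big)\Big|\ \le\ d_\ell\,\frac{RSS_0}{RSS_\ell}.
$$

### 3.2 Consistency

Now let the data come from $M_T\in\mathcal M$, so that $y=\mu+\varepsilon$ with $\mu=X_T\beta_T$ and $\varepsilon\sim N_n(0,\sigma_T^2I_n)$. Put $\Delta_\ell=\|P_\ell\mu\|^2$, and assume that $\Delta_0=O(n)$.

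Let $\xi_\ell$ be the coordinate of $\varepsilon$ in the direction of $P_\ell\mu$, with $\xi_\ell=0$ if $P_\ell\mu=0$. Expanding the square,

$$
RSS_\ell=\|\varepsilon\|^2+\Delta_\ell+2\sqrt{\Delta_\ell}\,\xi_\ell-\|H_\ell\varepsilon\|^2 . \tag{10}
$$

Both $\xi_\ell^2$ and $\|H_\ell\varepsilon\|^2$ have bounded means, so they are $O_P(1)$. As $\Delta_\ell\le\Delta_0=O(n)$, it follows that

$$
RSS_\ell/n=\sigma_T^2+\Delta_\ell/n+o_P(1). \tag{11}
$$

Hence $RSS_0/RSS_\ell=O_P(1)$ for every model. Since $BF_{\ell k}=BF_{\ell0}/BF_{k0}$, Lemma 1 yields

$$
-2\log BF_{\ell k}=BIC_\ell-BIC_k+O_P(1). \tag{12}
$$

Next, $\Delta_T=0$ and $2\sqrt{\Delta_\ell}\,\xi_\ell\ge-\Delta_\ell/2-2\xi_\ell^2$. Thus (10) gives $RSS_\ell-RSS_T\ge\Delta_\ell/2-O_P(1)$. Using $\log x\ge1-1/x$ with $x=RSS_\ell/RSS_T$, and $n/RSS_\ell=O_P(1)$, we get

$$
BIC_\ell-BIC_T\ \ge\ \frac{n}{2RSS_\ell}\,\Delta_\ell+(d_\ell-d_T)\log n-O_P(1). \tag{13}
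$$

By (11), the coefficient of $\Delta_\ell$ exceeds a positive constant with probability tending to one. So the right-hand side tends to infinity in probability if $d_\ell>d_T$, and also if $\Delta_\ell/\log n\to\infty$. Together with (12), this proves the main result.

**Theorem 1.** *Suppose that the data come from $M_T\in\mathcal M$ and that $\Delta_0=O(n)$.*

*(a) For any two models in $\mathcal M$, the reference model included,*

$$
-2\log BF_{\ell k}=n\log\frac{RSS_\ell}{RSS_k}+(d_\ell-d_k)\log n+O_P(1)=BIC_\ell-BIC_k+O_P(1).
$$

*(b) If $d_\ell>d_T$, or if $\Delta_\ell/\log n\to\infty$, then $BF_{\ell T}\to0$ in probability.*

Fouskakis and Ntzoufras (2016) use condition (D) of Casella et al. (2009), namely that the limits

$$
S_\ell=\lim_{n\to\infty}\frac{X_T^\top P_\ell X_T}{n},\qquad M_\ell\in\mathcal M, \tag{D}
$$

exist as positive semidefinite matrices. Under (D) we have $\Delta_\ell/n\to\beta_T^\top S_\ell\beta_T$, and in particular $\Delta_0=O(n)$. Their result therefore follows, in this form.

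**Corollary 1.** *Under (D), the J-PEP Bayes factors satisfy (12), so $BF_{\ell T}\to0$ in probability if and only if $BIC_\ell-BIC_T\to\infty$ in probability. This holds for every $M_\ell\neq M_T$, provided that $\beta_T^\top S_\ell\beta_T>0$ for those $M_\ell\ne M_T$ with $d_\ell\le d_T$. For fixed positive prior model probabilities, the posterior probability of $M_T$ then tends to one in probability.*

The proviso says that a wrong model no larger than $M_T$ can be distinguished from it. It is not written in Lemma 1 of Fouskakis and Ntzoufras (2016). However, the proof of the theorem they cite uses it, in the strict inequality following equation (14) of Casella et al. (2009). It is an explicit assumption in Fernández, Ley and Steel (2001) and in Bayarri et al. (2012, equation (17)).

## 4 Examples

The proof is complete. The examples below show why the result has to be stated as above. In each of them $M_0$ is the constant model.

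**Example 1 (the remainder in (12) is not $o_P(1)$).** Suppose that $\rho\to1$ as $n\to\infty$. In (7), $U/n$ and $V/n$ tend to one in probability, and $W$ tends to $\chi^2_q$ in distribution. The variable being averaged has a bounded second moment by (8), so $K\to E[e^{-\chi^2_q/2}]=2^{-q/2}$. When $M_0$ is true, $\rho\to1$ in probability by (11). The remainder in (12) then tends to $(d_\ell-d_k)\log2$.

**Example 2 (positive semidefiniteness alone does not give consistency).** Let $x_1=(1,-1,1,-1,\dots)^\top$, and obtain $x_2$ from $x_1$ by changing its first entry to $0$. Take $X_T=[\mathbf 1,x_1]$ and $X_\ell=[\mathbf 1,x_2]$. Condition (D) holds, $d_\ell=d_T$, and $\Delta_\ell$ is bounded. By (10) and (11), $BIC_\ell-BIC_T=O_P(1)$. Hence $\log BF_{\ell T}=O_P(1)$, and $BF_{\ell T}$ does not tend to zero.

**Example 3 (it is not enough to assume (D) for the competing model only).** Let $\mathbf 1,x_1,x_2$ be orthogonal, with $\|x_1\|=L$ and $\|x_2\|^2=n$. Take $X_T=[\mathbf 1,x_1,x_2]$ with all coefficients equal to one, and $X_\ell=[\mathbf 1,x_1]$. Then $S_\ell=\operatorname{diag}(0,0,1)$ for any choice of $L$.

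For this example only, we borrow the exact formula of Fouskakis and Ntzoufras (2016). With $a_j=(n-d_j)/2$ and $B$ the beta function, it reads

$$
BF_{j0}=\frac1{B(a_j,a_j)}\int_0^1(1-t)^{a_j-1}(n+t)^{a_j}\left(\frac{t}{t+n\,RSS_j/RSS_0}\right)^{(n-1)/2}\frac{dt}{t}.
$$

Fix $n$, $\varepsilon$ and the direction of $x_1$, and let $L\to\infty$. Then $RSS_\ell$ and $RSS_T$ stay fixed while $RSS_0\to\infty$. For $j=\ell,T$, the integral diverges at $t=0$ like $n^{a_j}\log RSS_0$. Consequently

$$
BF_{\ell T}\to\sqrt n\,\frac{B(a_T,a_T)}{B(a_\ell,a_\ell)}>\sqrt n .
$$

If $L=L_n$ grows fast enough, the wrong model is thus preferred with probability tending to one. Imposing (D) on $M_0$ as well excludes this.

## 5 Discussion

Representation (7) explains why the J-PEP Bayes factor agrees with BIC. The imaginary data have $n$ times the variance of the observed data, so their residual sum of squares is about $n$ times larger. This produces the penalty $n^{-q/2}$. They also carry only one unit of information, so their own likelihood ratio contributes a factor of order one.

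Making this rigorous takes the baseline formulas (2) and (3), chi-squared moments and Jensen's inequality. It needs no expression for the prior, no special function and no approximation of an integral. The argument also gives the finite-sample bound of Lemma 1, and it requires only $\Delta_0=O(n)$ in place of convergence of the matrices in (D). It does not give a closed form for the Bayes factor, for which the reader is referred to Fouskakis and Ntzoufras (2016, 2022).

## References

Bayarri, M. J., Berger, J. O., Forte, A. and García-Donato, G. (2012), 'Criteria for Bayesian model choice with application to variable selection', *Annals of Statistics* **40**, 1550–1577.

Berger, J. O. and Pericchi, L. R. (1996), 'The intrinsic Bayes factor for model selection and prediction', *Journal of the American Statistical Association* **91**, 109–122.

Casella, G., Girón, F. J., Martínez, M. L. and Moreno, E. (2009), 'Consistency of Bayesian procedures for variable selection', *Annals of Statistics* **37**, 1207–1228.

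Fernández, C., Ley, E. and Steel, M. F. J. (2001), 'Benchmark priors for Bayesian model averaging', *Journal of Econometrics* **100**, 381–427.

Fouskakis, D. and Ntzoufras, I. (2016), 'Limiting behavior of the Jeffreys power-expected-posterior Bayes factor in Gaussian linear models', *Brazilian Journal of Probability and Statistics* **30**, 299–320. arXiv:1307.2435.

Fouskakis, D. and Ntzoufras, I. (2022), 'Power-expected-posterior priors as mixtures of $g$-priors in normal linear models', *Bayesian Analysis* **17**, 1073–1099.

Fouskakis, D., Ntzoufras, I. and Draper, D. (2015), 'Power-expected-posterior priors for variable selection in Gaussian linear models', *Bayesian Analysis* **10**, 75–107.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008), 'Mixtures of $g$ priors for Bayesian variable selection', *Journal of the American Statistical Association* **103**, 410–423.

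Nishii, R. (1984), 'Asymptotic properties of criteria for selection of variables in multiple regression', *Annals of Statistics* **12**, 758–765.

Pérez, J. M. and Berger, J. O. (2002), 'Expected-posterior prior distributions for model selection', *Biometrika* **89**, 491–511.

Schwarz, G. (1978), 'Estimating the dimension of a model', *Annals of Statistics* **6**, 461–464.

Womack, A. J., León-Novelo, L. and Casella, G. (2014), 'Inference from intrinsic Bayes' procedures under model selection and uncertainty', *Journal of the American Statistical Association* **109**, 1040–1053.
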